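\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\begin{document}

\title{Uniform Bayesian Unbiasedness of Plug-in Inferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relative surprise estimators are invariant under one-to-one maps and are
uniformly Bayesian unbiased, meaning that the data never decrease belief in the
value reported. We determine how much of the second property can be kept when
the first is extended to many-to-one maps. The main setting is the normal linear
model with known error variance, where the coefficients are \textit{a priori}
i.i.d.\ with a bounded, positive, continuous density. One estimator gives
uniformly unbiased plug-in estimates of all linear functions, in all designs, if
and only if the prior is normal. The largest relative belief ratio that can be
guaranteed is 0 unless the prior is strongly log-concave. In that case it is
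bounded above and below, with sharp constants, in terms of the variance and
curvature of the prior. The posterior mean attains the optimum, and every other
estimator that treats independent problems separately guarantees only 0.
\end{abstract}

\section{Introduction}

Consider a model $\{f_{\theta}:\theta\in\Theta\}$ for data $x$ together with a
proper prior $\Pi$. For a parameter of interest $\psi=\Psi(\theta)$, let
$\pi_{\Psi}$ and $\pi_{\Psi}(\cdot\,|\,x)$ be its prior and posterior densities.
The \textit{relative belief ratio} is
\[
RB_{\Psi}(\psi\,|\,x)=\pi_{\Psi}(\psi\,|\,x)/\pi_{\Psi}(\psi),
\]
and a value below 1 is read as evidence against $\psi$. The maximizer of this
ratio is the least relative surprise estimator (LRSE).

Evans and Jang (2011) derive the LRSE as a Bayes rule, or a limit of Bayes rules,
for losses built from the prior. They emphasize two of its properties. It is
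invariant under reparameterizations, and it is \textit{uniformly Bayesian
unbiased}, which for an estimator $\delta$ of $\psi$ means that
\begin{equation}
RB_{\Psi}(\delta(x)\,|\,x)\geq1\quad\text{for all }x. \label{ubu}
\end{equation}
They introduce this term for discrete $\psi$, and we use it for continuous
$\psi$ too. When the densities are positive and continuous, any limit of
uniformly Bayesian unbiased estimators for their discretized problems satisfies
(\ref{ubu}), since the ratio for a cell is an average of $RB_{\Psi}$ over that
cell.

The invariance holds for one-to-one maps only. In their regression example the
LRSE of the coefficient vector $\beta$ is the MLE $b$, but the LRSE of
$w^{\prime}\beta$ is generally not $w^{\prime}b$. So the estimates of two effects
need not add up to the estimate of their sum. It is natural to ask whether some
other estimator does better. Is there a single estimator $\delta$ of $\theta$
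such that the \textit{plug-in} estimators $\Psi(\delta)$ satisfy (\ref{ubu}) for
all the parameters of interest? If not, what is the largest constant that can
replace 1 in (\ref{ubu})?

We answer these questions for linear functions in the normal linear model with
known error variance, when the coefficients are \textit{a priori} i.i.d.\ with a
bounded, positive, continuous density $g$. Let $c(g)$ be the largest constant
that is valid for all designs, of all dimensions, and all data. We show that
$c(g)=0$ unless $g$ is strongly log-concave. If $g$ has variance $\tau^{2}$ and
modulus of strong log-concavity $\kappa>0$, then
\[
\tau\sqrt{\kappa}/\sqrt{2\pi}\leq c(g)\leq\tau\sqrt{\kappa},
\]
and neither constant can be improved. It follows that $c(g)=1$ for normal priors
and $c(g)<1$ for all the others. The upper bounds apply to every estimator. They
come from data sets for which each point of the parameter space lies on a
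hyperplane with a small relative belief ratio.

Section 2 treats finite parameter spaces, where the best general constant is
combinatorial. Section 3 gives the bounds for regression. In Section 4 we show
that the posterior mean attains $c(g)$ exactly and that, among estimators that
treat independent problems separately, no other guarantees a positive constant.
Section 5 shows that the failure can have prior predictive probability close to
1, and that three coefficients suffice to produce it for every nonnormal
log-concave $g$. The longer proofs are in the Appendix.

The theory in Evans and Jang (2011) is developed further in Evans (2015) and
Evans and Jang (2024), where unbiasedness is again a property of the estimate of
one parameter at a time. The set where $RB_{\Psi}$ exceeds a given level is known
as a plausible region or, in Wagenmakers, Gronau, Dablander and Etz (2022), a
support interval. Our question is whether such sets for different parameters are
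compatible with a common value of $\theta$. It is known that measures of evidence
can conflict across hypotheses. Lavine and Schervish (1999) show that Bayes
factors are not monotone in the hypothesis, and Izbicki and Esteves (2015) relate
logically consistent systems of tests to point estimators. These results do not
identify the priors for which a common value exists or the level of evidence it
can attain, and we know of no earlier bounds on that level. Normal priors have
also been characterized through linearity of a Bayes rule in the data, see
Diaconis and Ylvisaker (1979) and Barnes, Dytso, Liu and Poor (2024). Here the
estimator may be any function of the data.

\section{Plug-in Estimation: The Finite Case}

We first explain why we study the uniform form of unbiasedness. Evans and Jang
(2011) call $\delta$ Bayesian unbiased for a loss $L$ when
$E(L(\theta^{\prime},\delta(x)))\geq E(L(\theta,\delta(x)))$, where
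$\theta^{\prime}\sim\Pi$ is independent of $(\theta,x)$. They leave open whether
the posterior mode (MAP) has this property under 0-1 loss. It does, and so does
any Bayes rule for its own loss, because the left side is an average of the prior
risks of constant rules. It is therefore (\ref{ubu}) that separates the LRSE from
MAP.

Call two parameters \textit{comparable} when one is a function of the other. The
\textit{width} of a family of parameters is the largest number of pairwise
incomparable members.\smallskip

\noindent\textbf{Theorem 1}. Let $\Theta$ be finite and let the prior be positive
everywhere.

\noindent(i) For any family of parameters of width $m$, there is an estimator
$\delta$ of $\theta$ such that $RB_{\Psi}(\Psi(\delta(x))\,|\,x)\geq1/m$ for all
$x$ and all $\Psi$ in the family.

\noindent(ii) Let $\Theta=\{0,1\}^{d}$ and take any family of subvectors
$\theta_{S}=(\theta_{i})_{i\in S}$ that includes $\theta$ itself and has width
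$m$. For each $a>1/m$ there are a prior, a model and an $x$ such that every
$\theta$ has $RB_{\Psi}(\Psi(\theta)\,|\,x)<a$ for some $\Psi$ in the family.

\noindent Proof: (i) By the theorem of Dilworth (1950), the family is a union of
$m$ chains. The members of a chain induce nested partitions of $\Theta$. Let $B$
be the union of those cells $A$ of these partitions that have
$\Pi(A\,|\,x)<\Pi(A)/m$. The maximal such cells are disjoint and cover $B$, so
$\Pi(B\,|\,x)<1/m$. (This is the usual argument for the martingale maximal
inequality.) Hence the $m$ sets $B$ do not cover $\Theta$, and we take
$\delta(x)$ outside their union.

(ii) Let $S_{1},\ldots,S_{m}$ index pairwise incomparable members, and let
$\theta^{(j)}$ equal 0 on $S_{j}$ and 1 elsewhere. Let the coordinates be
\textit{a priori} i.i.d.\ Bernoulli$(\epsilon)$. Take $x$ binary, with
$f_{\theta}(1)$ proportional to $1/\pi(\theta)$ on
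$\{\theta^{(1)},\ldots,\theta^{(m)}\}$ and 0 elsewhere. Given $x=1$ the posterior
is uniform on these $m$ points, and every other value of $\theta$ has ratio 0.
Among the $m$ points only $\theta^{(j)}$ vanishes on $S_{j}$. So the value
$\theta_{S_{j}}=0$ has ratio at most $m^{-1}(1-\epsilon)^{-d}$, which is below
$a$ for small $\epsilon$.\smallskip

Thus nothing is lost for nested parameters. For the family of all subvectors,
Sperner's theorem gives the best constant $1/\binom{d}{\lfloor d/2\rfloor}$. The
linear functions in a regression form a family of infinite width, so a positive
result for them has to use the form of the model and the prior.

\section{Plug-in Estimation: The Regression Case}

Let $y=X\beta+e$, where $X\in\mathbb{R}^{n\times k}$ has rank $k$,
$e\sim N_{n}(0,\sigma^{2}I)$ and $\sigma^{2}$ is known. For the rest of the paper
$\beta_{1},\ldots,\beta_{k}$ are \textit{a priori} i.i.d.\ with a density $g$ on
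$\mathbb{R}$ that is \textit{bounded, positive and continuous}. We write
$\varphi$ and $\Phi$ for the $N(0,1)$ density and distribution function.

A \textit{problem} is a pair $(X,y)$, with any $n$ and $k$. Its posterior density
is
\begin{equation}
p(\beta)\propto\exp(t^{\prime}\beta-\beta^{\prime}Q\beta/2)
\prod_{i=1}^{k}g(\beta_{i}), \label{post}
\end{equation}
where $Q=X^{\prime}X/\sigma^{2}$ and $t=X^{\prime}y/\sigma^{2}$. Every positive
definite $Q$ and every $t\in\mathbb{R}^{k}$ can occur. Let $\mathcal{P}_{k}$ be
the set of densities (\ref{post}) and put $\mathcal{P}=\cup_{k}\mathcal{P}_{k}$.
Combining two problems in a block diagonal design gives the product
$p\otimes\tilde{p}$ of their posteriors, so $\mathcal{P}$ is closed under
products.

For $w\neq0$ let $\pi_{w}$ and $p_{w}$ be the prior and posterior densities of
$w^{\prime}\beta$. They are computed by solving $w^{\prime}\beta=s$ for one
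coordinate and integrating out the others. As $g$ and the likelihood are bounded
and continuous, dominated convergence shows that these densities are bounded,
positive and continuous, and that $p_{w}(s)$ is jointly continuous in $(s,y)$.
The smallest relative belief ratio among the plug-in estimates obtained from
$b\in\mathbb{R}^{k}$ is
\[
R(b,p)=\inf_{w\neq0}\frac{p_{w}(w^{\prime}b)}{\pi_{w}(w^{\prime}b)}.
\]
An estimator $\delta$ assigns a point $\delta(X,y)\in\mathbb{R}^{k}$ to each
problem and may depend on $g$. Its \textit{guarantee} is the infimum of
$R(\delta(X,y),p)$ over all problems. No guarantee can exceed
\[
c(g)=\inf_{p\in\mathcal{P}}\,\sup_{b}R(b,p).
\]
All the plug-in estimators $w^{\prime}\delta$ are uniformly Bayesian unbiased, in
all designs, exactly when the guarantee of $\delta$ is at least 1. A small example
shows what can go wrong.\smallskip

\noindent\textbf{Example 1.} \textit{The Laplace prior}

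Let $g(s)=e^{-|s|}/2$, $X=I_{2}$ and $y_{1}=y_{2}=\sigma^{2}+3\sigma$. We have
$e^{-|s|}\leq e^{-s}$, with equality for $s\geq0$. So the posterior density of
each $\beta_{i}$ is at most the $N(3\sigma,\sigma^{2})$ density divided by
$\Phi(3)$, and $p_{w}\leq\varphi(0)/(\sigma\Phi(3)^{2})$ for every unit vector
$w$. Direct integration gives
$\pi_{w}(0)=1/(2|w_{1}|+2|w_{2}|)\geq1/(2\sqrt{2})$. Every hypothesis
$w^{\prime}\beta=0$ therefore has relative belief ratio below $1.14/\sigma$.
These lines cover the plane, so $R(b,p)<1.14/\sigma$ for every $b$.\smallskip

In this example the lines pass through the point where the prior is
concentrated. The next result shows that one additional coefficient always lets
us arrange something similar. Define
\[
R^{\ast}(b,p)=\inf_{w\neq0}\frac{p_{w}(w^{\prime}b)}{\|\pi_{w}\|_{\infty}}
\leq R(b,p).
\]

\noindent\textbf{Lemma 2}. Let $p\in\mathcal{P}_{k}$ and $a>0$, and let
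$F\subset\mathbb{R}^{k}$ be closed. If $R^{\ast}(b,p)<a$ for all $b\in F$, then
there is an $r\in\mathcal{P}_{1}$ such that $R((b,z),p\otimes r)<a$ for all
$b\in F$ and $z\in\mathbb{R}$.

\noindent Proof: For $j=1,2,\ldots$ let
$r_{j}(z)\propto g(z)\varphi((z-j)/\epsilon_{j})$. Since $g$ is continuous and
$g(j)>0$, we can take $\epsilon_{j}$ so small that $r_{j}\leq g/j$ outside
$[j-1,j+1]$. Then $r_{j}$ gives this interval probability at least $1-1/j$.

Suppose that for each $j$ there is a point $(b_{j},z_{j})\in F\times\mathbb{R}$
with $R((b_{j},z_{j}),p\otimes r_{j})\geq a$. Using the last coordinate as the
linear function shows that $|z_{j}-j|\leq1$ for $j>1/a$. For $i\leq k$, the ratio
for $\beta_{i}$ at $s$ is at most a constant times the supremum of the likelihood
over $\{\beta:\beta_{i}=s\}$, and this tends to 0 as $|s|\rightarrow\infty$. So
the $b_{j}$ are bounded and, along a subsequence, $b_{j}\rightarrow b\in F$.

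Fix $w\neq0$ and $s\in\mathbb{R}$ and put
$\lambda_{j}=(s-w^{\prime}b_{j})/z_{j}$, so that $\lambda_{j}\rightarrow0$. The
linear function with coefficients $(w,\lambda_{j})$ takes the value $s$ at
$(b_{j},z_{j})$. Hence
\[
\int p_{w}(w^{\prime}b_{j}+\lambda_{j}(z_{j}-z))\,r_{j}(z)\,dz\geq
a\int\pi_{w}(s-\lambda_{j}z)\,g(z)\,dz.
\]
As $p_{w}$ and $\pi_{w}$ are bounded and continuous, in the limit we get
$p_{w}(w^{\prime}b)\geq a\pi_{w}(s)$. Since $w$ and $s$ are arbitrary,
$R^{\ast}(b,p)\geq a$, which is a contradiction.\smallskip

Taking $F=\mathbb{R}^{k}$ gives
\begin{equation}
c(g)=\inf_{p\in\mathcal{P}}\,\sup_{b}R^{\ast}(b,p), \label{star}
\end{equation}
and in particular
\begin{equation}
\|p_{w}\|_{\infty}\geq c(g)\|\pi_{w}\|_{\infty}\quad\text{for all }
p\in\mathcal{P}\text{ and }w\neq0. \label{peak}
\end{equation}
So a positive guarantee limits how much any data set can flatten beliefs about
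any linear function.

When $g$ is log-concave, let $\kappa\geq0$ be the largest number for which
$-\log g(s)-\kappa s^{2}/2$ is convex. Otherwise put $\kappa=0$. We say that $g$
is \textit{strongly log-concave} when $\kappa>0$, and in that case its variance
$\tau^{2}$ is finite. The proof of the main result is in the Appendix.\smallskip

\noindent\textbf{Theorem 3}. Let $g$ be bounded, positive and continuous. If $g$
is not strongly log-concave, then $c(g)=0$. If it is, then
\begin{equation}
\varphi(0)\,\tau\sqrt{\kappa}\leq\frac{\varphi(0)\sqrt{\kappa}}{\bar{g}}
\leq c(g)\leq\tau\sqrt{\kappa}, \label{main}
\end{equation}
where $\bar{g}$ is the supremum of $\|\pi_{w}\|_{\infty}$ over all $k$ and all
unit vectors $w\in\mathbb{R}^{k}$.\smallskip

No moment or differentiability assumption is made on $g$. Thus $c(g)=0$ for the
Laplace, logistic, Student and Cauchy priors, and for any $g$ that fails to be
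log-concave on some interval, however light its tails. The lower bound does not
depend on normal errors. Its proof applies to any bounded, positive, log-concave
likelihood, such as that of a logistic or Poisson regression.\smallskip

\noindent\textbf{Corollary 4}. Let $g$ be bounded, positive and continuous. There
is an estimator $\delta$ such that $w^{\prime}\delta$ is uniformly Bayesian
unbiased for every $w$ and every design if and only if $g$ is normal.

\noindent Proof: A strongly log-concave density has $\kappa\tau^{2}\leq1$, with
equality if and only if it is normal, see Brascamp and Lieb (1976) for the
inequality and Hillion, Johnson and Saumard (2019) for the equality case. So
$c(g)<1$ when $g$ is not normal. When $g$ is normal,
$\bar{g}=\varphi(0)\sqrt{\kappa}$, and inequality (\ref{mean}) in the proof of
Theorem 3 shows that the posterior mean has the required property.\smallskip

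The normal prior attains the upper bound in (\ref{main}). The next example shows
that the constant in the lower bound is also best possible, and it gives $c(g)$
exactly for a commonly used family.\smallskip

\noindent\textbf{Example 2.} \textit{The elastic net prior}

Let $g(s)\propto\exp(-\kappa s^{2}/2-\lambda_{1}s^{+}-\lambda_{2}s^{-})$, where
$\kappa>0$, $\lambda_{1},\lambda_{2}\geq0$ and $s^{+},s^{-}$ are the positive and
negative parts of $s$. Take $k=1$ and $Q=q$ in (\ref{post}). As in Example 1, $p$
is at most the $N((t-\lambda_{1})/(\kappa+q),1/(\kappa+q))$ density divided by
the probability that this distribution gives to $(0,\infty)$. Letting
$t\rightarrow\infty$ and then $q\rightarrow0$ in (\ref{peak}) gives
\begin{equation}
c(g)\leq\varphi(0)\sqrt{\kappa}/g(0). \label{net}
\end{equation}
If $\lambda_{1}=1$, $\lambda_{2}\rightarrow\infty$ and $\kappa\rightarrow0$, then
$g(0)\rightarrow1$ and $\tau\rightarrow1$, the values for the standard
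exponential distribution. Hence $c(g)/(\tau\sqrt{\kappa})\rightarrow\varphi(0)$.

Now let $\lambda_{1}=\lambda_{2}=\lambda$. The Laplace density is a scale mixture
of centered normals, and multiplying by $e^{-\kappa s^{2}/2}$ preserves this
property. So we can write $\beta_{i}\,|\,T_{i}\sim N(0,T_{i})$ with the $T_{i}$
i.i.d. For a unit vector $w$, convexity gives
\[
\|\pi_{w}\|_{\infty}=\varphi(0)E\Big(\sum w_{i}^{2}T_{i}\Big)^{-1/2}
\leq\varphi(0)E\big(T_{1}^{-1/2}\big)=g(0).
\]
Therefore $\bar{g}=g(0)$, and (\ref{main}) and (\ref{net}) yield
\[
c(g)=2e^{u^{2}/2}(1-\Phi(u)),\qquad u=\lambda/\sqrt{\kappa}.
\]
For $u=0,1,3,10$ this is approximately $1,0.52,0.24,0.08$. It tends to 0 as the
prior moves from ridge regression to the lasso.

\section{Plug-in Estimation from the Posterior Mean}

Although (\ref{main}) determines $c(g)$ only up to a factor of about 2.5, an
optimal estimator can be identified exactly. The following is proved in the
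Appendix.\smallskip

\noindent\textbf{Theorem 5}. For every bounded, positive, continuous $g$, the
guarantee of the posterior mean equals $c(g)$.\smallskip

In a particular problem another point may have a larger value of $R$ than the
posterior mean. The proof shows that this advantage disappears when many copies
of the problem are linked by one observation on their sum.

Call an estimator \textit{separable} if, whenever two problems are combined in a
block diagonal design, it returns the pair of estimates that it gives for the two
problems individually. The two blocks have independent priors and independent
data, so this is a mild requirement. The MLE and the posterior mean are
separable, as is MAP when it is unique.\smallskip

\noindent\textbf{Theorem 6}. Let $g$ be bounded, positive and continuous. A
separable estimator with a positive guarantee equals the posterior mean in every
problem.\smallskip

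\noindent The proof is in the Appendix. We apply the result to the LRSE of
$\beta$.\smallskip

\noindent\textbf{Corollary 7}. For every such $g$, including the normal, the LRSE
of $\beta$ has guarantee 0.

\noindent Proof: The LRSE of $\beta$ is the MLE, which is separable. When $n=k=1$
and $X=1$ it equals $y$, while the posterior mean equals
$y+\sigma^{2}h^{\prime}(y)/h(y)$, where $h$ is the prior predictive density. A
density on $\mathbb{R}$ is not constant, so the two differ for some
$y$.\smallskip

In the same way MAP has guarantee 0 as soon as it differs from the posterior mean
in a single problem. This happens for the symmetric elastic net prior with
$\lambda>0$. There, for $k=1$ and small $t>0$, the mode is 0 and the mean is
positive.

Evans and Jang (2011, Example 2) question the value of shrinking the MLE towards
the prior mean. Theorems 5 and 6 give a reason for doing so in terms of their own
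criterion, provided that one estimate of $\beta$ has to serve for all linear
functions.

\section{Probability and Dimension of the Failure}

The data used in Lemma 2 lie far in the tails of the prior. One might hope that
the bounds could be avoided by disregarding data of small prior predictive
probability. With enough coefficients this is not so.\smallskip

\noindent\textbf{Theorem 8}. Let $g$ be bounded, positive and continuous, and let
$a>c(g)$. There are an integer $k$, a constant $\rho<1$ and, for each $m$, a
design with $mk$ coefficients for which the prior predictive probability that
some $b$ has $R(b,p)\geq a$ is at most $\rho^{m}$.

\noindent Proof: Choose a problem $(X,y_{0})$, with $k$ coefficients, in which
$R(b,p)<a$ for all $b$. Let $B$ be the set of $y$ for which some $b$ has
$R(b,p)\geq a$ in the problem $(X,y)$. Suppose $y_{j}\in B$ converge to $y$. The
corresponding $b_{j}$ are bounded, by the argument in Lemma 2, which is uniform
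over bounded sets of $y$. By continuity of $p_{w}(s)$ in $(s,y)$, any limit point
of the $b_{j}$ shows that $y\in B$. So $B$ is closed. It omits $y_{0}$ and the
prior predictive density is positive, so its probability $\rho$ is less than 1.

Now combine $m$ copies of $X$ in a block diagonal design. If some $b$ has
$R(b,p)\geq a$, then taking $w$ supported on one block at a time shows that all
$m$ blocks of data lie in $B$. These blocks are independent under the prior
predictive.\smallskip

The proof of Theorem 3 also uses many coefficients. For log-concave priors, exact
unbiasedness already fails in a fixed small dimension, as we show in the
Appendix.\smallskip

\noindent\textbf{Theorem 9}. Let $g$ be positive, log-concave and not normal.
There is a design with $k=3$ and a nonempty open set of data $y$ for which
$R(b,p)<1$ for every $b\in\mathbb{R}^{3}$.\smallskip

The proof leads to the equation $g(s)^{2}=\rho\,(g\ast g)(2s)$ for a constant
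$\rho$. Benoist (2022) studies this equation on abelian groups and remarks that
Gaussian functions are the only square integrable solutions on $\mathbb{R}$ known
to him. We show that there are no others among positive log-concave densities.

\section{Conclusions}

A uniformly Bayesian unbiased estimator exists for any single parameter. In
finite models the property can be kept under plug-in for any nested family of
parameters. For all linear functions in all regression designs, with priors of
the i.i.d.\ form considered here, it can be kept only when the prior is normal.
It can be kept up to a constant factor only when the prior is strongly
log-concave, and then the posterior mean achieves the best factor. None of this
affects the optimality of the LRSE for the parameter it was designed to estimate.
The results show that, for a nonnormal prior, uniform unbiasedness can only be
ensured by allowing estimates that do not all come from one value of $\beta$.

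We have not treated dependent coefficients, unknown $\sigma^{2}$ or unbounded
prior densities such as the horseshoe. We also do not know whether $k=2$ is
always enough in Theorem 9, or whether a fixed $k$ is enough without
log-concavity.

\section*{Appendix}

We use three standard results.

\noindent(A) If $U_{1},U_{2},\ldots$ are i.i.d.\ with a bounded density, mean 0
and finite variance $v$, then the density of $(U_{1}+\cdots+U_{m})/\sqrt{m}$
converges uniformly to the $N(0,v)$ density. This is Gnedenko's local limit
theorem, see Petrov (1975, Chapter VII).

\noindent(B) Integrating a log-concave function over some of its variables gives
a log-concave function of the others (Pr\'{e}kopa, 1973).

\noindent(C) A log-concave density on $\mathbb{R}$ with variance $v$ is bounded
by $v^{-1/2}$ (Lov\'{a}sz and Vempala, 2007, Lemma 5.5).

\noindent Throughout we write $c=c(g)$, and $\mu$ is the mean of $p$. Since $g$
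is bounded, every $p\in\mathcal{P}$ has finite moments of all orders.\medskip

\noindent\textbf{Proof of Theorem 3}: We begin with the lower bounds. Suppose
$\kappa>0$ and let $w$ be a unit vector. The function
$p(\beta)\exp(\kappa(w^{\prime}\beta)^{2}/2)$ is log-concave, so by (B)
$p_{w}(s)\exp(\kappa s^{2}/2)$ is log-concave. Let $\nu$ be the
$N(w^{\prime}\mu,1/\kappa)$ density. Then $\nu/p_{w}$ is log-convex, hence convex,
and Jensen's inequality gives
\[
\frac{\nu(w^{\prime}\mu)}{p_{w}(w^{\prime}\mu)}\leq
\int\frac{\nu(s)}{p_{w}(s)}\,p_{w}(s)\,ds=1.
\]
So $p_{w}(w^{\prime}\mu)\geq\varphi(0)\sqrt{\kappa}$. The ratios defining $R$ do
not change when $w$ is rescaled, and therefore
\begin{equation}
R(\mu,p)\geq\varphi(0)\sqrt{\kappa}/\bar{g}. \label{mean}
\end{equation}
For a unit vector $w$, $\pi_{w}$ is log-concave by (B) and has variance
$\tau^{2}$. Hence $\bar{g}\leq1/\tau$ by (C), and the lower bounds follow.

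It remains to show that $c>0$ implies $\tau<\infty$ and
$\kappa\geq c^{2}/\tau^{2}$. We assume $c>0$ and proceed in three steps.

\textit{Step 1. The prior variance is finite.} Suppose it is not. Replacing $g(s)$
by $g(-s)$ if necessary, we have $\int e^{ts}g(s)\,ds=\infty$ for all $t>0$. The
integral $\int g(s)\exp(ts-qs^{2}/2)\,ds$ is continuous in $q>0$, and tends to
$\infty$ as $q\rightarrow0$ and to 0 as $q\rightarrow\infty$. Choose $q=q(t)$ so
that it equals 2. Then
\[
r_{t}(s)=\tfrac{1}{2}\,g(s)\exp(ts-q(t)s^{2}/2)
\]
belongs to $\mathcal{P}_{1}$. The exponent is at most $t^{2}/(2q)$, so
$q(t)\leq t^{2}/(2\log2)$. Thus $r_{t}\rightarrow g/2$ uniformly on compact sets
as $t\rightarrow0$, and half of the mass escapes to infinity. If $Z,Z^{\prime}$
are i.i.d.\ from $r_{t}$, then
$P(|Z-Z^{\prime}|>L)\geq2P(|Z|\leq K)P(|Z^{\prime}|>K+L)$. Letting
$t\rightarrow0$ and then $K\rightarrow\infty$ gives
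\begin{equation}
\limsup_{t\rightarrow0}P(|Z-Z^{\prime}|\leq L)\leq1/2\quad\text{for every }L>0.
\label{escape}
\end{equation}

Consider $m+1$ pairs of coefficients, all independent \textit{a posteriori}. The
two members of pair 0 each have a fixed posterior in $\mathcal{P}_{1}$, and the
members of pairs $1,\ldots,m$ have posterior $r_{t}$. Let $D_{i}$ be the
difference within pair $i$ and put $D=(D_{1},\ldots,D_{m})$. Let $h_{0}$ and
$h_{1}$ be the prior and posterior densities of $D_{0}$. For any
$w\in\mathbb{R}^{m}$, the variable $D_{0}+w^{\prime}D$ is a difference of two
i.i.d.\ variables, so by the Cauchy-Schwarz inequality its density is largest at
0. Hence (\ref{peak}) gives
\[
E_{\text{post}}\,h_{1}(w^{\prime}D)\geq c\,E_{\text{prior}}\,h_{0}(w^{\prime}D).
\]
Averaging over $w\sim N_{m}(0,I)$ we obtain
\begin{equation}
E_{\text{post}}\,H_{1}(\|D\|)\geq c\,E_{\text{prior}}\,H_{0}(\|D\|),\qquad
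H_{i}(u)=\int h_{i}(uz)\varphi(z)\,dz. \label{avg}
\end{equation}
We have $H_{1}(u)\leq\min(h_{1}(0),\varphi(0)/u)$. By (\ref{escape}), the upper
limit as $t\rightarrow0$ of the left side of (\ref{avg}) is at most
$2^{-m}h_{1}(0)+\varphi(0)/L$ for every $L$, and so is at most $2^{-m}h_{1}(0)$.
Since $h_{0}$ is bounded away from 0 on $[-1,1]$, there is an $A>0$ with
$H_{0}(u)\geq A/(1+u)$ for all $u\geq0$. Choose $K$ so that the prior probability
of $|D_{1}|\leq K$ is at least $3/4$. Then
\[
2^{-m}h_{1}(0)\geq cA(3/4)^{m}/(1+K\sqrt{m})
\]
for all $m$, which is impossible. So $\tau<\infty$.

\textit{Step 2. Posterior variances are bounded.} Fix $p$ and $w$, and apply
(\ref{peak}) to the product of $m$ copies of $p$ and the vector
$(w,\ldots,w)/\sqrt{m}$. By (A), the two suprema converge to $\varphi(0)$ divided
by the posterior and prior standard deviations of $w^{\prime}\beta$,
respectively. With $v=\tau^{2}/c^{2}$ this gives
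\begin{equation}
\mathrm{Var}_{p}(w^{\prime}\beta)\leq v\|w\|^{2}\quad\text{for all }
p\in\mathcal{P}\text{ and all }w. \label{var}
\end{equation}

\textit{Step 3. The prior is strongly log-concave.} Fix $q>0$ and put
$U(s)=-\log g(s)+qs^{2}/2$. Let $\mathbf{1}\in\mathbb{R}^{m}$ be the vector of
ones. In (\ref{post}) take $k=m$, the vector $t\mathbf{1}$ with $t\in\mathbb{R}$,
and $Q=qI+N(I-\mathbf{11}^{\prime}/m)$ with $N>0$. Write $\beta=s\mathbf{1}+z$
with $z\perp\mathbf{1}$. The posterior density of $s$ is proportional to
\[
\exp(m(ts-qs^{2}/2))\,E\prod_{i=1}^{m}g(s+z_{i}),
\]
where in the expectation $z$ is centered normal on $\mathbf{1}^{\perp}$ with
variance $1/(q+N)$ in each direction. As $N\rightarrow\infty$ the expectation
converges boundedly to $g(s)^{m}$. By dominated convergence, the variance of $s$
converges to that of the density proportional to $\exp(m(ts-U(s)))$. By
(\ref{var}) with $w=\mathbf{1}$, this variance is at most $v/m$. Therefore
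\[
\Lambda_{m}(t)=m^{-1}\log\int\exp(m(ts-U(s)))\,ds
\]
satisfies $0\leq\Lambda_{m}^{\prime\prime}\leq v$.

The $L^{m}$ norms of a bounded, continuous, integrable function converge to its
supremum. So $\Lambda_{m}(t)\rightarrow\Lambda(t)=\max_{s}(ts-U(s))$, where the
maximum is attained because $g$ is bounded. Both $\Lambda(t)$ and
$vt^{2}/2-\Lambda(t)$ are convex. Hence $\Lambda$ is continuously differentiable
and
\[
\Lambda(t+h)\leq\Lambda(t)+h\Lambda^{\prime}(t)+vh^{2}/2.
\]
Since $\Lambda(t)\geq ts-U(s)$ for all $s$ and $t$, the derivative
$\Lambda^{\prime}$ is unbounded in both directions and takes every real value.
Given $s$, choose $t$ with $\Lambda^{\prime}(t)=s$. Any maximizer in the
definition of $\Lambda(t)$ is a subgradient of $\Lambda$ at $t$ and so equals
$s$. Thus $U(s)=ts-\Lambda(t)$. For any $u$, taking $h=(u-s)/v$ gives
\[
U(u)\geq(t+h)u-\Lambda(t+h)\geq U(s)+t(u-s)+(u-s)^{2}/(2v).
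\]
So $U(u)-u^{2}/(2v)$ has a supporting line at every point and is convex. Letting
$q\rightarrow0$ shows that $-\log g(u)-u^{2}/(2v)$ is convex. Hence
$\kappa\geq1/v=c^{2}/\tau^{2}$, as required.\medskip

\noindent\textbf{Proof of Theorem 5}: There is nothing to prove when $c=0$, so let
$c>0$. By Theorem 3, $g$ is log-concave and $\tau<\infty$. Fix
$p\in\mathcal{P}_{k}$ and $w\neq0$, and let $f$ be the density of
$w^{\prime}(\beta-\mu)$ under $p$. It is continuous, has mean 0 and is
log-concave by (B). It suffices to prove that $f(0)\geq c\|\pi_{w}\|_{\infty}$,
as this gives $R(\mu,p)\geq R^{\ast}(\mu,p)\geq c$.

Take $m\geq2$ blocks $\beta^{(1)},\ldots,\beta^{(m)}\in\mathbb{R}^{k}$, and put
$U_{i}=w^{\prime}(\beta^{(i)}-\mu)$ and $S=U_{1}+\cdots+U_{m}$. Let $f_{m}$ be the
$m$-fold convolution of $f$. The density
\[
p^{(m)}=Z_{m}^{-1}\varphi(S)\prod_{i=1}^{m}p(\beta^{(i)}),\qquad
Z_{m}=\int f_{m}(s)\varphi(s)\,ds,
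\]
has the form (\ref{post}), so it belongs to $\mathcal{P}_{mk}$. By (A),
$\sqrt{m}\|f_{m}\|_{\infty}$ converges to a positive limit, and
$\sqrt{m}f_{m}(s)$ converges to the same limit for each $s$. By dominated
convergence so does $\sqrt{m}Z_{m}$. Hence
\[
\rho_{m}=\max(\|f_{m-1}\|_{\infty},\|f_{m}\|_{\infty})/Z_{m}\rightarrow1.
\]
Under $p^{(m)}$ the densities of $U_{i}$ and $S$ are, respectively,
\[
Z_{m}^{-1}f(u)\int f_{m-1}(s)\varphi(u+s)\,ds\leq\rho_{m}f(u),\qquad
Z_{m}^{-1}f_{m}(s)\varphi(s)\leq\rho_{m}\varphi(s).
\]

Put $c_{m}=c(1-1/m)$. By (\ref{star}) there is a point $b$ with
$R^{\ast}(b,p^{(m)})\geq c_{m}$. Let $u_{1},\ldots,u_{m}$ be the values of the
$U_{i}$ at $b$, and let $\bar{u}_{m}$ be their average. By (A), the supremum of
the prior density of $S$ is at least $A/\sqrt{m}$ for some $A>0$ not depending on
$m$. Therefore
\[
\rho_{m}f(u_{i})\geq c_{m}\|\pi_{w}\|_{\infty}\ \text{ for all }i,\qquad
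\rho_{m}\varphi(m\bar{u}_{m})\geq c_{m}A/\sqrt{m}.
\]
The second inequality gives $|m\bar{u}_{m}|=O(\sqrt{\log m})$, so
$\bar{u}_{m}\rightarrow0$. By the first inequality and log-concavity,
\[
f(\bar{u}_{m})\geq\min_{i}f(u_{i})\geq c_{m}\|\pi_{w}\|_{\infty}/\rho_{m}.
\]
Letting $m\rightarrow\infty$ completes the proof.\medskip

\noindent\textbf{Proof of Theorem 6}: Let $\delta$ be separable with guarantee
$a>0$. Then $c>0$, so $\tau<\infty$. We first show that
\begin{equation}
R^{\ast}(\delta(X,y),p)\geq a\quad\text{in every problem.} \label{sep}
\end{equation}
If this failed, Lemma 2 with $F=\{\delta(X,y)\}$ would give an
$r\in\mathcal{P}_{1}$ such that $R((\delta(X,y),z),p\otimes r)<a$ for all $z$. By
separability the estimate in the combined problem has the form
$(\delta(X,y),z)$, which contradicts the guarantee.

Now fix a problem and $w\neq0$, and put $\Delta=w^{\prime}(\delta(X,y)-\mu)$. When
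$m$ copies of the problem are combined, $\delta$ returns $m$ copies of
$\delta(X,y)$. Apply (\ref{sep}) to the combined problem with the vector
$(w,\ldots,w)/\sqrt{m}$. With $f_{m}$ as in the previous proof, and using (A) for
the prior, we get
\[
\liminf_{m\rightarrow\infty}\sqrt{m}f_{m}(m\Delta)\geq
a\varphi(0)/(\tau\|w\|)>0.
\]
The quantity $\sqrt{m}f_{m}(m\Delta)$ is the density of the normalized sum at
$\sqrt{m}\Delta$. By (A) it tends to 0 unless $\Delta=0$. Since $w$ is arbitrary,
$\delta(X,y)=\mu$.\medskip

\noindent\textbf{Proof of Theorem 9}: A positive log-concave density is bounded
and continuous. Suppose that every $p\in\mathcal{P}_{3}$ has a point $b$ with
$R(b,p)\geq1$. We show that $g$ is then normal. This suffices because, as in the
proof of Theorem 8, the set of $y$ for which no such $b$ exists is open.

By Lemma 2, every $p\in\mathcal{P}_{2}$ has a point $b$ with
$R^{\ast}(b,p)\geq1$. Hence $\|p_{w}\|_{\infty}\geq\pi_{w}(0)$ for $w=(1,-1)$.
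Take the likelihood $\varphi(x-\beta_{1}-\beta_{2})\exp(-\epsilon\|\beta\|^{2})$
with $x\in\mathbb{R}$ and $\epsilon>0$. Then $p_{w}$ is even and log-concave, so
$p_{w}(0)=\|p_{w}\|_{\infty}\geq\pi_{w}(0)=\int g^{2}$. Letting
$\epsilon\rightarrow0$ gives
\[
\frac{\int g(s)^{2}\varphi(x-2s)\,ds}{\int g^{2}}\geq
\int2(g\ast g)(2s)\varphi(x-2s)\,ds.
\]
Both sides are continuous probability densities in $x$, so they are equal. The
Fourier transform of $\varphi$ has no zeros, and therefore
\begin{equation}
g(s)^{2}=\rho\,(g\ast g)(2s)\ \text{ for all }s,\qquad\rho=2\int g^{2}.
\label{fe}
\end{equation}

Put $V=-\log g$ and $W_{u}(s)=V(s+u)+V(s-u)-2V(s)$. By (\ref{fe}),
\[
q_{s}(u)=\frac{g(s+u)g(s-u)}{(g\ast g)(2s)}=\rho\exp(-W_{u}(s))
\]
is a positive, even probability density in $u$ for each $s$. As a function of
$u$, $W_{u}(s)$ is convex and nonnegative and vanishes at 0. So
$W_{u}(s)\geq(u/h)W_{h}(s)$ for $u\geq h>0$. This has two consequences that hold
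uniformly in $s$. First,
\[
1/2=\int_{0}^{\infty}q_{s}(u)\,du\leq\rho h(1+1/W_{h}(s)),
\]
so that $0\leq W_{h}\leq1$ when $0<h\leq1/(4\rho)$. Second, $q_{s}$ is
nonincreasing on $(0,\infty)$, so $q_{s}(1/\rho)\leq\rho/2$ and hence
\begin{equation}
q_{s}(u)\leq\rho2^{-\rho|u|}\quad\text{for }|u|\geq1/\rho. \label{tail}
\end{equation}

Define $PF(s)=\int F(s+u)q_{s}(u)\,du$ and fix $0<h\leq1/(4\rho)$. Second
differences commute, so
\[
\frac{\sqrt{q_{s+h}(u)q_{s-h}(u)}}{q_{s}(u)}
=\exp\Big(W_{h}(s)-\frac{W_{h}(s+u)+W_{h}(s-u)}{2}\Big).
\]
By the Cauchy-Schwarz inequality, the left side has expectation at most 1 under
$q_{s}$. Jensen's inequality and the evenness of $q_{s}$ then give
$PW_{h}\geq W_{h}$.

Next let $L(s)=\sqrt{|s|}$ and $s\neq0$. The quantity $L(s+u)+L(s-u)-2L(s)$ is at
most $-u^{2}/(4|s|^{3/2})$ when $|u|\leq|s|$, and is at most $2\sqrt{2|u|}$
otherwise. Since $q_{s}\leq\rho$, the set $|u|\geq1/(4\rho)$ has probability at
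least $1/2$ under $q_{s}$. Together with (\ref{tail}), this shows that for large
$|s|$ the range $|u|\leq|s|$ contributes at most $-A|s|^{-3/2}$ to $PL(s)-L(s)$,
for some $A>0$. By (\ref{tail}) the remaining range contributes at most an amount
exponentially small in $|s|$. So there is a $K$ such that $PL(s)<L(s)$ whenever
$|s|>K$.

For $\epsilon>0$ the continuous function $F=W_{h}-\epsilon L$ tends to $-\infty$
as $|s|\rightarrow\infty$, so it has a global maximum. For $|s|>K$ we have
$PF(s)>F(s)$, so the maximum is attained in $[-K,K]$. Thus
$W_{h}(s)-\epsilon L(s)\leq\max_{[-K,K]}W_{h}$ for all $s$. Letting
$\epsilon\rightarrow0$ shows that $W_{h}$ attains its supremum at some $s_{0}$.
Since $PW_{h}(s_{0})\geq W_{h}(s_{0})$ and $q_{s_{0}}$ is positive everywhere,
$W_{h}$ is constant. Finally, $W_{h}/h^{2}\rightarrow V^{\prime\prime}$ in the
sense of distributions as $h\rightarrow0$. So $V^{\prime\prime}$ is constant and
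$g$ is normal.

\section*{References}

\begin{description}
\item[ ] Barnes, L.P., Dytso, A., Liu, J. and Poor, H.V. (2024). Multivariate
priors and the linearity of optimal Bayesian estimators under Gaussian noise.
arXiv:2401.16701.

\item[ ] Benoist, Y. (2022). Convolution and square in abelian groups I.
arXiv:2205.08749.

\item[ ] Brascamp, H.J. and Lieb, E.H. (1976). On extensions of the
Brunn-Minkowski and Pr\'{e}kopa-Leindler theorems, including inequalities for log
concave functions, and with an application to the diffusion equation. J. Funct.
Anal., 22, 366--389.

\item[ ] Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential
families. Ann. Statist., 7, 269--281.

\item[ ] Dilworth, R.P. (1950). A decomposition theorem for partially ordered
sets. Ann. of Math., 51, 161--166.

\item[ ] Evans, M. (2015). Measuring Statistical Evidence Using Relative Belief.
Chapman and Hall/CRC, Boca Raton, FL.

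\item[ ] Evans, M. and Jang, G.H. (2011). Inferences from prior-based loss
functions. arXiv:1104.3258.

\item[ ] Evans, M. and Jang, G.H. (2024). Relative belief inferences from decision
theory. arXiv:2406.08732.

\item[ ] Hillion, E., Johnson, O. and Saumard, A. (2019). An extremal property of
the normal distribution, with a discrete analog. Statist. Probab. Lett., 145,
181--186. arXiv:1806.05577.

\item[ ] Izbicki, R. and Esteves, L.G. (2015). Logical consistency in simultaneous
statistical test procedures. Logic J. IGPL, 23, 732--758.

\item[ ] Lavine, M. and Schervish, M.J. (1999). Bayes factors: what they are and
what they are not. Amer. Statist., 53, 119--122.

\item[ ] Lov\'{a}sz, L. and Vempala, S. (2007). The geometry of logconcave
functions and sampling algorithms. Random Structures Algorithms, 30, 307--358.

\item[ ] Petrov, V.V. (1975). Sums of Independent Random Variables. Springer,
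Berlin.

\item[ ] Pr\'{e}kopa, A. (1973). On logarithmic concave measures and functions.
Acta Sci. Math. (Szeged), 34, 335--343.

\item[ ] Wagenmakers, E.-J., Gronau, Q.F., Dablander, F. and Etz, A. (2022). The
support interval. Erkenntnis, 87, 589--601.
\end{description}

\end{document}
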